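# Tight Batch-Size Dependence in Combinatorial Semi-Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of combinatorial semi-bandits with probabilistically triggered arms (CMAB-T) depends on the batch size $K$. Under the triggering probability and variance modulated (TPVM) condition, the best known distribution-dependent bound carries the factor $\log K\log T$. First, we replace this product by the sum $\log T+\log^2K$, allowing correlated arms, unknown triggering probabilities and any approximation oracle. Second, we remove $\log T$ from the distribution-independent bound and obtain the rate $\sqrt{mT}\log K$ for $m$ arms. Third, we prove that this dependence on $K$ is optimal among learners that obtain their actions from at most $e^{\sqrt K}$ oracle calls. Finally, we show that even an unrestricted learner must pay $\sqrt{mT\log K}$ in the worst case.

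## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among options with unknown rewards and tries to keep its regret small. In the combinatorial version (CMAB) [7, 11], an action involves several base arms and reveals their outcomes. Chen et al. [4] let the revealed set be random. Their model, CMAB-T, includes cascading bandits and online influence maximization.

A central parameter is the batch size $K$, the number of arms that one action can trigger. The regret bound of Wang and Chen [19] is linear in $K$. Liu et al. [13] introduced the TPVM condition, with coefficients $(B_v,B_1,\lambda)$. For $\lambda>1$, their main theorem bounds the regret of the BCUCB-T algorithm by

$$
O\Big(\sum_i \frac{B_v^2\log K\log T}{\Delta_i^{\min}}+\sum_i B_1\log^2\Big(\frac{B_1K}{\Delta_i^{\min}}\Big)\log T\Big). \tag{1}
$$

For $\lambda=1$ the first term has one more logarithm, which was later removed in [14]. The factor $\log K$ remained, and the lower bounds of [16] do not account for it.

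**Our Contributions.** We determine what the batch size costs a learner that works through an oracle. Table 1 states the results for $B_1\le B_v$, which holds in every application in [13].

- RCUCB-T has a regret bound whose entire coefficient of $\log T$ is independent of $K$ (Theorem 1).
- BMOSS-T has a distribution-independent bound with no $\log T$ factor (Theorem 2).
- The remaining dependence on $K$ is necessary for oracle-based learners (Theorem 3), and part of it is necessary for all learners (Theorem 4).

**Table 1.** Leading terms for $B_1\le B_v$. The lower bounds are shown for $B_1=B_v$.

| Result | Scope | Factor on $\sum_i B_v^2/\Delta_i^{\min}$ | Factor on $B_v\sqrt{mT}$ |
|---|---|---|---|
| BCUCB-T [13] | $\lambda=1$ | $\log\frac{B_vK}{\Delta_{\min}}\log K\log T$ | $\sqrt{\log K}\,\log(KT)$ |
| BCUCB-T [13], [14] | $\lambda>1$, $\lambda\ge1$ respectively | $\log K\log T$ | $\sqrt{\log K\log T}$ |
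| **Theorems 1 and 2** | $\lambda\ge1$ | $\log T+\log^2K$ | $\log K$ |
| **Theorem 3** | oracle-based learners | $\Omega(\log^2K)$ | $\Omega(\log K)$ |
| **Theorem 4** | all learners | – | $\Omega(\sqrt{\log K})$ |

**Related Work.** Variance-weighted smoothness is due to Merlis and Mannor [15], who treated non-triggering problems and gave lower bounds in [16]. Vial et al. [18] used variance-aware indices for cascading bandits. The SESCB algorithm of [13] has a $K$-free leading term. However, it assumes independent sub-Gaussian arms and no triggering, needs an oracle for a modified objective, and has an additive term linear in $K$.

For distribution-independent regret, our confidence schedule comes from MOSS [2]. Ye et al. [20] adapted MOSS to top-$K$ linear rewards and obtained $O(\sqrt{KmT}\log K)$ for $K\le m/2$. Under cascading feedback, their bound also contains an inverse observation probability.

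We borrow reverse amortization from [19] and triggering probability equivalence from [14]. Our confidence bounds are defined implicitly, as in KL-UCB [8], and updated rarely, as in [1, 10]. Recommending a uniformly random past action is studied in [3]. Replays are used for change detection in [5], and Gopalan [9] uses staged resets to obtain log-free regret in linear bandits. Our hard instances reveal information one layer at a time, in the spirit of Nemirovski [17].

## 2 Problem Settings

We use the model of [13, 19]. An instance is a tuple $([m],\mathcal S,\mathcal D,D_{\rm trig},R)$, and the environment fixes an unknown distribution $D\in\mathcal D$ on $[0,1]^m$ with mean $\mu$. In round $t$, the learner chooses $S_t\in\mathcal S$. A fresh outcome $X_t\sim D$ and a set $\tau_t\sim D_{\rm trig}(S_t,X_t)$ are then drawn. The learner observes $(X_{t,i})_{i\in\tau_t}$ and earns $R(S_t,X_t,\tau_t)\ge0$.

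The coordinates of $X_t$ may be correlated. The expected reward $r(S;\mu)$ depends on $D$ only through $\mu$, and observations are unbiased: $\mathbb E[X_i\mid i\in\tau]=\mu_i$.

On input $x\in[0,1]^m$, an $(\alpha,\beta)$-approximation oracle returns an action $S$ that, with probability at least $\beta$ given the past, satisfies $r(S;x)\ge\alpha\max_{S'}r(S';x)$. If $S^*$ is optimal for $\mu$, the regret is

$$
Reg(T)=T\alpha\beta\, r(S^*;\mu)-\mathbb E\sum_{t=1}^T r(S_t;\mu).
$$

Let $p_i^{D,S}$ be the probability that $S$ triggers $i$ under $D$, written $p_i^S$ for the true distribution. As in [14], let $\tilde S$ be the set of arms that $S$ can trigger under some member of $\mathcal D$. The batch size is $\max_S|\tilde S|$, and $K$ denotes this number or a known upper bound on it.

We assume the two conditions of [13, Theorem 1].

**Condition 1 (Monotonicity).** If $x\le x'$ coordinatewise, then $r(S;x)\le r(S;x')$ for every $S$.

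**Condition 2 (Directional TPVM).** There are $B_v,B_1>0$ and $\lambda\ge1$ such that the following holds. For every $S$, every $D'\in\mathcal D$ with mean $x\in(0,1)^m$, and all $\zeta,\eta\ge0$ with $x+\zeta+\eta\in(0,1)^m$,

$$
r(S;x+\zeta+\eta)-r(S;x)\le B_v\sqrt{\sum_i\frac{(p_i^{D',S})^\lambda\,\zeta_i^2}{x_i(1-x_i)}}+B_1\sum_ip_i^{D',S}\eta_i .
$$

As in [13], these conditions are applied to vectors of confidence bounds. We make the required conventions explicit: $\mu\in(0,1)^m$, every point of $(0,1)^m$ is the mean of some member of $\mathcal D$, and $r(S;\cdot)$ is continuous on $[0,1]^m$.

Our bounds involve the quantity

$$
\kappa=\max\{3,\;KB_1^2/B_v^2\}.
$$

Logarithms are natural, $\log_+x=\max\{0,\log x\}$, and $C,c>0$ denote universal constants.

## 3 Algorithm and Distribution-Dependent Regret Analysis

### 3.1 Variance-Aware Trackers

A *tracker* with level function $\ell(\cdot)\ge1$ receives observations and maintains a vector $u\in[0,1]^m$. If it has no observation of arm $i$, then $u_i=1$. Otherwise, let $n\in\{1,2,4,\dots\}$ be the largest power of two not exceeding the number of observations of $i$. With $\hat\mu$ the average of the first $n$ of them, the tracker sets

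$$
u_i=\max\Big\{x\in[0,1]:\ x-\hat\mu\le\sqrt{\frac{2x(1-x)\ell(n)}{n}}+\frac{\ell(n)}n\Big\}. \tag{2}
$$

Computing (2) amounts to solving a quadratic equation.

### 3.2 RCUCB-T Algorithm and Regret Analysis

RCUCB-T runs an optimistic learner at a low confidence level and restarts it in every epoch. Each restart begins by replaying a random half of that learner's actions from the previous epoch. An *incumbent* action limits the loss in an epoch whose confidence bounds fail.

**Algorithm 1: RCUCB-T (Replay Combinatorial UCB for CMAB-T)**

Set $\gamma=\lceil K\kappa\log(K\kappa T)\rceil$, $J=\min\{j\ge1:\gamma^j\ge T\}$, $N=2\gamma^J$, $\ell=6\log\gamma$ and $L=4\log N$. Let $\mathcal L_0$ be the empty list. For epochs $j=1,\dots,J$, stopping after $T$ rounds in total:

1. Start a new tracker $u$ with constant level $\ell$, a new tracker $\bar u$ with constant level $L$, and an empty list $\mathcal L_j$.
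2. *Replay rounds.* Keep each entry of $\mathcal L_{j-1}$ independently with probability $1/2$. Play each kept entry once, give its feedback to $u$, and append it to $\mathcal L_j$.
3. *Main rounds.* Repeat $\gamma^j$ times:
   - In the first main round, and whenever $u$ has changed, call the oracle $\lceil L/\beta\rceil$ times on $u$. The *proposal* $P$ is the output with the largest $r(P;u)$.
   - If $j\ge2$ and $r(A_j;\bar u)>r(P;u)$, play the incumbent $A_j$ and give its feedback to $\bar u$.
   - Otherwise play $P$, give its feedback to $u$, and append $P$ to $\mathcal L_j$.
4. Let $A_{j+1}$ be the action played in a uniformly random main round of epoch $j$.

**Definition 1 (Gaps).** Let $\Delta_S=\max\{0,\alpha r(S^*;\mu)-r(S;\mu)\}$ and $\Delta_{\max}=\sup_S\Delta_S$. Let $\Delta_i^{\min}=\inf\{\Delta_S:p_i^S>0,\ \Delta_S>0\}$, where $\inf\emptyset=\infty$. Put $\Delta_{\min}=\min_i\Delta_i^{\min}$ and $\mathcal I=\{i:\Delta_i^{\min}<\infty\}$.

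**Theorem 1.** *Under Conditions 1 and 2, for every $\lambda\ge1$ and every $(\alpha,\beta)$-approximation oracle, RCUCB-T satisfies*

$$
Reg(T)\le C\sum_{i\in\mathcal I}\Big(\frac{B_v^2}{\Delta_i^{\min}}+B_1\Big)\big(\log T+\log\kappa\,\log(K\kappa)\big)+C\Delta_{\max}.
$$

*If $B_1\le B_v$, the logarithmic factor is $O(\log T+\log^2(2K))$.*

**Remark 1 (Comparison with [13, 14]).** In Theorem 1, $K$ multiplies $\log T$ in neither the $B_v$ term nor the $B_1$ term. Suppose that $B_1\le B_v$. Up to constants, our factor is at most $\log K\log T$ for all $T\ge K\ge 2$, and it is $\log T$ once $\log T\ge\log^2K$. The order $B_v^2/\Delta_i^{\min}$ of the coefficient of $\log T$ is already necessary for ordinary Bernoulli bandits [12].

**Remark 2 (Requirements).** Unlike BCUCB-T, Algorithm 1 takes $T,K,\kappa,\beta$ as inputs and evaluates the known function $r$ on actions returned by the oracle. Additive evaluation errors of size $\epsilon$ cost only $O(N\epsilon)$ further regret (Appendix B.1). The algorithm makes $O(m\beta^{-1}\log^3(K\kappa T))$ oracle calls.

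*Proof ideas.* At level $\ell$, an optimistic learner pays about $\ell B_v^2/\Delta_i^{\min}$ whenever the counter of arm $i$ doubles, and $O(\log\kappa)$ doublings matter. BCUCB-T pays for all of them at level $\log T$. We pay at a lower level and recover high confidence from $J\approx\log T/\ell$ runs on fresh data.

Starting each run from scratch would repeat every doubling. The replay restores a constant fraction of each counter, so a restart repeats only $O(1)$ doublings. It needs no estimate of the triggering probabilities. It also at most doubles the regret, since each proposal is replayed at most once in expectation. The full proof is in Appendix B.

## 4 Algorithm and Analysis for Distribution-Independent Regret

**Algorithm 2: BMOSS-T (Bernstein MOSS for CMAB-T)**

Set $n_0=K\kappa T/m$ and start one tracker $u$ with level function $\ell(n)=1+2\log_+(n_0/n)$. In every round, play the oracle's output on $u$ and give the feedback to $u$.

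This algorithm never evaluates $r$. If $\beta=1$, it can reuse the last output until $u$ changes, which takes at most $m(2+\log_2T)$ oracle calls.

**Theorem 2.** *Under Conditions 1 and 2, for every $\lambda\ge1$ and every $(\alpha,\beta)$-approximation oracle, BMOSS-T satisfies*

$$
Reg(T)\le CB_v\sqrt{mT}\,\log\kappa+CB_1m\log^2\kappa .
$$

*Proof ideas.* As in MOSS, we bound the expected underestimation of $S^*$. For overestimation, we use the $B_1$ part of Condition 2 on counters below $n_0/\kappa^2$. Counters above $n_0$ contribute little, because there are at most $KT$ observations. Between these thresholds there are $O(\log\kappa)$ doublings, each at level $O(\log\kappa)$. See Appendix C.

## 5 Lower Bounds

In this section $\alpha=\beta=1$.

**Definition 2 ($Q$-query learner).** A $Q$-query learner knows $m,K,B_v,B_1,T$, but has no description of the instance. It may call the oracle on at most $Q$ adaptively chosen vectors. It may play any action returned so far and evaluate that action's reward function at any point. Its randomness and computation are unrestricted.

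This class contains CUCB [19], BCUCB-T and both of our algorithms.

**Theorem 3.** *There is a constant $\kappa_0>3$ with the following property. Let $m\ge K$, $B_1\le B_v$, $\kappa\ge\kappa_0$, $0<\Delta\le B_v$ and $Q\le e^{\sqrt K}$. For every $T$ and every $Q$-query learner, there are an instance satisfying Conditions 1 and 2 for all $\lambda\ge1$, a deterministic exact oracle, and a product Bernoulli distribution with all $\Delta_i^{\min}=\Delta_{\max}=\Delta$, such that*

$$
Reg(T)\ge c\min\Big\{T\Delta,\ \frac{mB_v^2\log^2\kappa}{\Delta}\Big\}.
$$

Thus the additive term of Theorem 1 has the right order whenever $K^{\Omega(1)}\le\kappa\le K$. Choosing $\Delta=B_v\sqrt{m/T}\log\kappa$ and comparing with Theorem 2 gives the minimax rate.

**Corollary 1.** *Let $m\ge K$, $B_1\le B_v$, $\kappa\ge\kappa_0$, $T\ge m\log^2\kappa$ and $m(2+\log_2T)\le Q\le e^{\sqrt K}$. The minimax regret of $Q$-query learners is*

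$$
\Theta\Big(B_v\sqrt{mT}\,\log\frac{KB_1^2}{B_v^2}\Big).
$$

Some dependence on $K$ survives when the learner is unrestricted.

**Theorem 4.** *Let $K$ be sufficiently large, $m\ge K$ and $m\log K\le T\le\exp(K^{1/3})$. There is an instance satisfying Conditions 1 and 2, with $B_v=B_1=1$ and all $\lambda\ge1$, on which every learner has $Reg(T)\ge c\sqrt{mT\log K}$ for some $D\in\mathcal D$. This holds even if the learner knows the whole instance.*

*Proof ideas.* For Theorem 3, we plant $\Theta(\log\kappa)$ hidden sets of arms with geometrically decreasing biases. Until the learner has covered almost all of the $j$-th set, the oracle returns only actions that trigger few arms. Covering almost all of a set requires confidence level $\log\kappa$, which gives the second logarithm. For Theorem 4, the triggering function itself enforces the order of the layers. See Appendices D and E.

## 6 Applications

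Table 2 combines our upper bounds with the coefficients established in [13, Theorem 3]. Here $v$ is the number of target nodes, $n$ is the number of network layers, and $h$ is the length of the longest directed path. For influence maximization, $K$ is the number of edges that can be triggered.

**Table 2.** Leading regret terms, up to constants. Logarithms are read as at least $1$.

| Application | $(B_v^2,B_1)$ | RCUCB-T | BMOSS-T |
|---|---|---|---|
| Disjunctive or conjunctive cascading bandits | $(1,1)$ | $\sum_i\frac{\log T+\log^2K}{\Delta_i^{\min}}$ | $\sqrt{mT}\log K$ |
| Multi-layered network exploration, $K=(n+1)v$ | $(1.25v,1)$ | $\sum_i\frac{v(\log T+\log n\log K)}{\Delta_i^{\min}}$ | $\sqrt{vmT}\log n$ |
| Influence maximization on a DAG | $(hv^2,v)$ | $\sum_i\frac{hv^2(\log T+\log^2K)}{\Delta_i^{\min}}$ | $v\sqrt{hmT}\log\frac Kh$ |

Our lower bounds concern the whole TPVM class, so individual applications may admit better rates.

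## 7 Conclusion and Future Direction

Under TPVM smoothness, the batch size need not multiply $\log T$. For $B_1=B_v$, it costs an oracle-based learner an additive $\log^2K$ in the distribution-dependent factor and a factor $\log K$ in the minimax rate. For unrestricted learners, a gap between $\sqrt{\log K}$ and $\log K$ remains. We also leave open whether one algorithm can attain the bounds of Theorems 1 and 2 simultaneously.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] S. Bubeck, R. Munos, G. Stoltz. Pure exploration in multi-armed bandits problems. ALT, 2009.

[4] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.

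[5] W. Chen, L. Wang, H. Zhao, K. Zheng. Combinatorial semi-bandit in the non-stationary environment. arXiv:2002.03580.

[6] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[7] Y. Gai, B. Krishnamachari, R. Jain. Combinatorial network optimization with unknown variables. IEEE/ACM Transactions on Networking, 2012.

[8] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

[9] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[10] J. Kim, M. Vojnović, M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.

[11] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

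[13] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[14] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.

[15] N. Merlis, S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT, 2019.

[16] N. Merlis, S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. COLT, 2020.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

[18] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. arXiv:2203.12577.

[19] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

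[20] Z. Ye, R. Wang, X. Liu, S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.

# Appendix

Appendix A collects common tools, and Appendices B–E prove Theorems 1–4 in order. Notation introduced in Appendices B–E is local to each of them.

## A Concentration and Smoothness Tools

Write $\sigma_i^2=\mu_i(1-\mu_i)$. We use three standard facts.

- *Chernoff bounds.* A sum $Z$ of independent Bernoulli variables with mean $\nu$ satisfies $\Pr[Z\le\nu/2]\le e^{-\nu/8}$ and $\Pr[Z\ge2\nu]\le e^{-\nu/3}$.
- *Freedman's inequality* [6]. The average of $n$ martingale differences, each bounded by $1$ and with conditional variance at most $\sigma^2$, exceeds $\sigma\sqrt{2y/n}+y/n$ with probability at most $e^{-y}$.
- *Triggering probability equivalence* [14]. If $Z\ge0$ is determined by the past and $S_t$, then

$$
\mathbb E[p_i^{S_t}Z]=\mathbb E[\mathbb I\{i\in\tau_t\}Z]. \tag{3}
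$$

Call $w_i\ge0$ a *width* for $u_i$ if $u_i\le\mu_i+\sigma_i\sqrt{w_i}+w_i$. The number $1$ is always a width.

**Lemma 1.** *Let $u\in[0,1]^m$ have widths $w_i$. For every action $S$ and every $F\subseteq[m]$,*

$$
r(S;\mu)-r(S;u)\le B_1\sum_{i\in\tilde S}(\mu_i-u_i)_+, \tag{4}
$$

$$
r(S;u)-r(S;\mu)\le B_v\sqrt{\sum_{i\in F}p_i^Sw_i}+B_1\sum_{i\in F}p_i^Sw_i+2B_1\sum_{i\notin F}p_i^S\sqrt{w_i}. \tag{5}
$$

*Proof.* By moving $u$ slightly towards $\mu$ and using continuity, we may assume $u\in(0,1)^m$. For (4), apply Condition 2 at $x=u\wedge\mu$ with $\zeta=0$ and $\eta=\mu-x$, and use $r(S;u)\ge r(S;x)$.

For (5), let $d_i=(u_i-\mu_i)_+$, so that $r(S;u)\le r(S;\mu+d)$. For $i\in F$, take $\zeta_i=\min\{d_i,\sigma_i\sqrt{w_i}\}$ and $\eta_i=d_i-\zeta_i\le w_i$. For $i\notin F$, take $\zeta_i=0$ and $\eta_i=d_i\le\min\{1,\sigma_i\sqrt{w_i}+w_i\}\le2\sqrt{w_i}$. Apply Condition 2 at $\mu$ and use $p^\lambda\le p$. ∎

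Now fix a tracker and condition on the history at its creation. Extend its sequence of observations of arm $i$ indefinitely by the constant $\mu_i$. For a power of two $n$, let $U_{i,n}$ be the value (2) computed from the first $n$ terms.

**Lemma 2.** *For every arm $i$ and every power of two $n$,*

$$
\Pr[U_{i,n}<\mu_i]\le e^{-\ell(n)},\qquad \mathbb E(\mu_i-U_{i,n})_+\le e^{-\ell(n)/2}/\sqrt n .
$$

*Moreover, there are variables $Y_{i,n}\ge0$, determined by the first $n$ terms, with $\Pr[Y_{i,n}>y]\le e^{-y}$ and the following property. While the tracker holds $k-1$ observations of arm $i$, a width for $u_i$ is*

$$
w_{i,1}=1,\qquad w_{i,k}=\frac{32(\ell(n)+Y_{i,n})}{k}\quad(k\ge2),
$$

*where $n$ is the largest power of two not exceeding $k-1$.*

*Proof.* Whether a round feeds the tracker is decided before its outcome is drawn. Also, $(X_{t,i}-\mu_i)\mathbb I\{i\in\tau_t\}$ has conditional mean zero. Summing over the possible times of the next observation shows that each term of the sequence has conditional mean $\mu_i$ given the earlier terms. As the terms lie in $[0,1]$, their conditional variances are at most $\sigma_i^2$.

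Put $\epsilon=\ell(n)/n$. If $U_{i,n}<\mu_i$, then $\mu_i-\hat\mu>\sigma_i\sqrt{2\epsilon}+\epsilon$, so Freedman's inequality gives the first bound. Since $U_{i,n}\ge\hat\mu$ and $\mathbb E(\hat\mu-\mu_i)^2\le1/n$, Cauchy–Schwarz gives the second.

Let $Y=Y_{i,n}$ be the least $y\ge0$ with $\hat\mu-\mu_i\le\sigma_i\sqrt{2y/n}+y/n$. Its tail bound is again Freedman's inequality. Suppose that $d=U_{i,n}-\mu_i>0$. Then $U_{i,n}(1-U_{i,n})\le\sigma_i^2+d$ and $\sqrt{2d\epsilon}\le d/2+\epsilon$, so (2) gives

$$
d\le2(\hat\mu-\mu_i)+2\sigma_i\sqrt{2\epsilon}+4\epsilon\le4\sigma_i\sqrt{\frac{\ell(n)+Y}n}+\frac{4(\ell(n)+Y)}n .
$$

Thus $16(\ell(n)+Y)/n$ is a width, and $k\le2n$ completes the proof. ∎

## B Regret Analysis for RCUCB-T (Proofs Related to Theorem 1)

Let the algorithm finish epoch $J$, even if this takes more than $T$ rounds. Gaps are nonnegative, so the expected sum of gaps in this longer run bounds $Reg(T)$. We may assume that every $\Delta_i^{\min}$ is positive. Put

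$$
H_i=\frac{B_v^2}{\Delta_i^{\min}}+B_1,\qquad H=\sum_{i\in\mathcal I}H_i,\qquad \Lambda=\log(K\kappa T).
$$

The parameter choices give $\gamma\ge\max\{4,K,3\Lambda\}$ and $N\le2\gamma T\le4(K\kappa T)^2$. Hence

$$
L\le16\Lambda,\qquad J\le\gamma,\qquad J\ell\le2L,\qquad \kappa L\le16\gamma. \tag{6}
$$

There are at most $N$ main rounds, and a tracker receives at most $N$ observations of any arm. At most $1+\log_2N\le2\gamma$ powers of two lie in $[1,N]$.

### B.1 Decomposing the Regret

Let $M<\infty$ be the expected sum of gaps over all main rounds. The number of replays descending from one proposal round depends only on later independent coins, and its mean is at most $\sum_{d\ge1}2^{-d}=1$. Also, $A_j$ is a uniform sample from the main rounds of epoch $j-1$. Therefore

$$
Reg(T)\le2M,\qquad \sum_{j=2}^J\gamma^{j-1}\,\mathbb E\Delta_{A_j}\le M. \tag{7}
$$

Let $F_j$ be the event that the tracker $u$ of epoch $j$ has $U_{i,n}<\mu_i$ for some $i\in\tilde S^*$ and some power of two $n\le N$. Condition on the history before epoch $j$, which includes $A_j$. By Lemma 2, $F_j$ has conditional probability at most $2K\gamma\cdot\gamma^{-6}\le1/(32\gamma)$.

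Let $\mathcal G$ be the event that all of the following hold.

1. Every proposal satisfies $r(P;u)\ge\alpha r(S^*;u)$.
2. For all $j\ge2$, $i\in\tilde A_j$ and powers of two $n\le N$, the tracker $\bar u$ of epoch $j$ has $U_{i,n}\ge\mu_i$ and $Y_{i,n}\le L$.
3. For all $j\ge2$, $i\in\tilde A_j$ and $s\le N$ with $sp_i^{A_j}\ge8L$, the first $s$ incumbent rounds of epoch $j$, if they occur, trigger $i$ at least $sp_i^{A_j}/2$ times.

These are at most $N+JK(4\gamma+N)\le N^3$ requirements. Each fails with probability at most $e^{-L}$, by the repeated oracle calls, Lemma 2 and the Chernoff bound, respectively. So $\Pr[\neg\mathcal G]\le1/N$.

Consider a main round that plays $S$. Let $v=r(P;u)$ if it is a proposal round and $v=r(A_j;\bar u)$ if it is an incumbent round. Call the round *covered* if

$$
0<\Delta_S\le2\big(v-r(S;\mu)\big).
$$

Let $M_1$ be the expected sum of gaps over covered proposal rounds. Let $M_2$ be the same quantity for covered incumbent rounds, restricted to $\mathcal G$.

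**Lemma 3.** $M\le M_1+M_2+M/16+2\Delta_{\max}$.

*Proof.* On $\mathcal G$, inequality (4) gives $v\ge r(A_j;\bar u)\ge r(A_j;\mu)$ for $j\ge2$. On $\mathcal G\setminus F_j$, it also gives $v\ge r(P;u)\ge\alpha r(S^*;\mu)$, for every $j$. Thus on $\mathcal G$, for $j\ge2$,

$$
v\ge\alpha r(S^*;\mu)-\mathbb I\{F_j\}\Delta_{A_j}. \tag{8}
$$

It follows that an uncovered round has gap at most $2\,\mathbb I\{F_j\}\Delta_{A_j}$. By (7), these rounds contribute at most

$$
\sum_{j\ge2}\frac{2\gamma^j}{32\gamma}\,\mathbb E\Delta_{A_j}\le\frac M{16}.
$$

In epoch 1, uncovered rounds have gap zero on $\mathcal G\setminus F_1$, and $F_1$ contributes at most $\Delta_{\max}/32$. The event $\neg\mathcal G$ contributes at most $\Delta_{\max}$. ∎

If evaluations of $r$ have additive error at most $\epsilon$, the right side of (8) drops by at most $4\epsilon$. This adds $8N\epsilon$ to Lemma 3 and changes nothing below, which justifies Remark 2.

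In a covered round, let $w_i$ be widths for the tracker that defines $v$. Apply (5), use $B_v\sqrt W\le\Delta_S/4+B_v^2W/\Delta_S$ for $W=\sum_{i\in F}p_i^Sw_i$, and choose the best $F$. This yields

$$
\Delta_S\le\sum_ip_i^Sh_i,\qquad h_i=\min\Big\{4\Big(\frac{B_v^2}{\Delta_S}+B_1\Big)w_i,\ 8B_1\sqrt{w_i}\Big\}. \tag{9}
$$

### B.2 Upper Bound for Proposal Rounds

Fix an arm $i$. Let $a_j$ and $b_j$ be the numbers of its observations held by $u$ after the replay rounds of epoch $j$ and at the end of epoch $j$, respectively. Note that $a_1=0$.

**Lemma 4 (Replay restores the counters).** *For $j<J$, we have $\mathbb E[b_j/(1+a_{j+1})]\le5$.*

*Proof.* Let $\Pi=\sum_{S\in\mathcal L_j}p_i^S$, counted with multiplicity. Given the history through epoch $j$, the count $a_{j+1}$ is a sum of independent Bernoulli variables with total mean $\Pi/2$. Under this conditioning,

$$
\mathbb E\frac1{1+a_{j+1}}=\int_0^1\mathbb E z^{a_{j+1}}\,dz\le\int_0^1e^{-(1-z)\Pi/2}\,dz\le\min\{1,2/\Pi\}.
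$$

Each round recorded in $\mathcal L_j$ contributes to $e^{b_j-2\Pi}$ a factor with conditional mean $(1+(e-1)p)e^{-2p}\le1$, where $p$ is its probability of triggering $i$. Hence $\mathbb Ee^{b_j-2\Pi}\le1$. Since $b_j\le2\Pi+e^{b_j-2\Pi}$, we obtain $\mathbb E[b_j\min\{1,2/\Pi\}]\le4+1$. ∎

**Lemma 5.** $M_1\le CH\ell\,(J+\log\kappa)$.

*Proof.* We first apply reverse amortization [19]. Since $\sum_ip_i^S\le K$, inequality (9) implies $\Delta_S\le\sum_ip_i^S(2h_i-\Delta_S/K)$. Moreover, $2h_i-\Delta_S/K\le\min\{2h_i,Kh_i^2/\Delta_S\}$. Every arm with $p_i^S>0$ has $\Delta_i^{\min}\le\Delta_S$. So a covered round satisfies $\Delta_S\le\sum_{i\in\mathcal I}p_i^Sg_i(w_i)$, where

$$
g_i(w)=\min\Big\{16B_1\sqrt w,\ \ 8H_iw,\ \ \frac{16KH_i^2w^2}{\Delta_i^{\min}}\Big\}.
$$

We use the widths of Lemma 2, sum over all proposal rounds, and apply (3). The contribution of arm $i$ to $M_1$ is then at most

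$$
\mathbb E\sum_{j=1}^J\ \sum_{k=a_j+1}^{b_j}g_i\big(w_{i,k}^{(j)}\big), \tag{10}
$$

where the superscript indicates the epoch.

Define $\Psi(n)=\sum_{k=1}^ng_i(64\ell/k)$. Split the integral below at $x_1=H_i^2/B_1^2$ and at $\kappa x_1$, and use the three terms of $g_i$ in order:

$$
\frac{\Psi(\infty)}{64\ell}\le\int_0^\infty g_i(1/x)\,dx\le32H_i+8H_i\log\kappa+\frac{16KB_1^2}{\kappa\Delta_i^{\min}}\le56H_i\log\kappa. \tag{11}
$$

The middle term of $g_i$ also gives, for all integers $a,b\ge0$,

$$
\Psi(b)-\Psi(a)\le512\,\ell H_i\,\frac b{1+a}. \tag{12}
$$

Let $\xi_j=\max\{1,\max_{n\le N}Y_{i,n}^{(j)}/\ell\}$. Then $w_{i,k}^{(j)}\le64\ell\xi_j/k$, and so $g_i(w_{i,k}^{(j)})\le\xi_j^2\,g_i(64\ell/k)$. By Lemma 2 and (6),

$$
\mathbb E[\xi_j^2-1]\le\int_1^\infty2x\cdot2\gamma e^{-\ell x}\,dx\le8\gamma^{-5}\le1/J .
$$

Consequently (10) is at most

$$
\Psi(\infty)+\mathbb E\sum_{j=1}^J\big(\Psi(b_j)-\Psi(a_j)\big)\le2\Psi(\infty)+\sum_{j=1}^{J-1}\mathbb E\big[\Psi(b_j)-\Psi(a_{j+1})\big].
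$$

By (11), (12) and Lemma 4, this is at most $CH_i\ell(\log\kappa+J)$. Summing over $i\in\mathcal I$ proves the lemma. ∎

### B.3 Upper Bound for Incumbent Rounds

**Lemma 6.** $M_2\le M/4+CHL$.

*Proof.* For an action with $\Delta_S>0$, define

$$
k_S=|\{i:p_i^S>0\}|,\qquad t(S)=512Lk_S\Big(\frac{B_v^2}{\Delta_S^2}+\frac{B_1}{\Delta_S}\Big).
$$

Work on $\mathcal G$. Suppose that $S=A_j$ has been played in $s$ incumbent rounds of epoch $j$, giving $n_i$ observations of arm $i$. For $i\in\tilde S$, the number $w_i=\min\{1,64L/(n_i+1)\}$ is a width for $\bar u_i$.

If $sp_i^S\ge8L$, then $n_i+1\ge(s+1)p_i^S/2$. Otherwise $p_i^S\le9L/(s+1)$. In both cases $p_i^Sw_i\le128L/(s+1)$. By (9), the next incumbent round can be covered only if $s+1\le t(S)$. Hence

$$
M_2\le\mathbb E\sum_{j\ge2:\ \Delta_{A_j}>0}\Delta_{A_j}\min\{\gamma^j,t(A_j)\}.
$$

We divide the epochs in this sum into three classes.

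**Case 1: $t(A_j)\le\gamma^{j-1}/4$.** By (7), these epochs contribute at most $M/4$.

**Case 2: $t(A_j)>\gamma^{j-1}/4$ and $\Delta_{A_j}\ge B_v^2/B_1$.** Here $t(A_j)\le1024L\kappa\le2^{14}\gamma$ by (6). So $\gamma^{j-2}<2^{16}$, which allows at most eight epochs. Each contributes at most $\Delta_{A_j}t(A_j)\le512LH$.

**Case 3: $t(A_j)>\gamma^{j-1}/4$ and $\Delta_{A_j}<B_v^2/B_1$.** For $d\in\mathbb Z$, let $m_d=|\{i:\Delta_i^{\min}\le2^d\}|$. If $2^{d-1}<\Delta_{A_j}\le2^d$, then $k_{A_j}\le m_d$, and so $t(A_j)\le t_d:=2^{12}LB_v^2m_d4^{-d}$. The epochs with this value of $d$ contribute at most

$$
2^d\sum_{j\ge2:\ \gamma^{j-1}<4t_d}\min\{\gamma^j,t_d\}\le2^d\Big(t_d+\frac{16}3t_d\Big).
$$

Here the last term of the sum is bounded by $t_d$, and the others by a geometric series whose terms are below $4t_d$. Since $\sum_dm_d2^{-d}\le\sum_{i\in\mathcal I}2/\Delta_i^{\min}$, this class contributes at most $CHL$. ∎

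### B.4 Summary of the Regret Bound

Lemmas 3, 5 and 6 give $\frac{11}{16}M\le CH(L+J\ell+\ell\log\kappa)+2\Delta_{\max}$. By (6), $L+J\ell\le48\Lambda$. Also $\ell\le C(\log(K\kappa)+\log\Lambda)$, and

$$
\log\kappa\log\Lambda\le\log^2\kappa+\log^2\Lambda\le\log^2\kappa+\Lambda .
$$

Since $\Lambda=\log T+\log(K\kappa)$ and $Reg(T)\le2M$, Theorem 1 follows. ∎

## C Regret Analysis for BMOSS-T (Proofs Related to Theorem 2)

Let $u_t$ be the tracker's vector before round $t$. Rewards are nonnegative, so the conditional mean of $r(S_t;u_t)$ is at least $\alpha\beta\,r(S^*;u_t)$. Therefore

$$
Reg(T)\le\sum_t\mathbb E\big(r(S^*;\mu)-r(S^*;u_t)\big)_++\sum_t\mathbb E\big[r(S_t;u_t)-r(S_t;\mu)\big]. \tag{13}
$$

**The first sum.** By Lemma 2, summing two geometric series,

$$
\mathbb E(\mu_i-u_{t,i})_+\le\sum_{n=1,2,4,\dots}\frac{\min\{1,n/n_0\}}{\sqrt n}\le\frac7{\sqrt{n_0}}.
$$

By (4), the first sum in (13) is at most $7TB_1K/\sqrt{n_0}\le7B_v\sqrt{mT}$.

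**The second sum.** Let $n_1=n_0/\kappa^2$, and let $T_i$ be the final number of observations of arm $i$. In each round, apply (5) with $F$ the set of arms whose next observation has index $k>n_1$. By (3) and Cauchy–Schwarz, the second sum in (13) is at most $B_v\sqrt{TW}+B_1W+2B_1V$, where

$$
V=\sum_i\sum_{k\le n_1}\mathbb E\sqrt{w_{i,k}},\qquad W=\mathbb E\sum_i\sum_{n_1<k\le T_i}w_{i,k}.
$$

Lemma 2 gives $(\mathbb Ew_{i,k}^2)^{1/2}\le C(1+\log_+(n_0/k))/k$. Hence

$$
V\le Cm\int_0^{n_1}\frac{1+\log(n_0/x)}{\sqrt x}\,dx\le Cm\sqrt{n_1}\log\kappa .
$$

Moreover, $B_1m\sqrt{n_1}=B_1\sqrt{KmT/\kappa}\le B_v\sqrt{mT}$.

The indices $n_1<k\le n_0$ contribute at most $Cm(1+2\log\kappa)^2$ to $W$. For $k>n_0$, use $w\le1/n_0+n_0w^2$ and $\sum_iT_i\le KT$. These indices contribute at most

$$
\frac{KT}{n_0}+Cmn_0\sum_{k>n_0}k^{-2}\le Cm .
$$

Thus $W\le Cm\log^2\kappa$, and substituting into (13) proves Theorem 2. ∎

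## D Lower Bound for $Q$-Query Learners (Proofs Related to Theorem 3)

Rescale the rewards so that $B_v=1$. Then $B_1=\sqrt{\kappa/K}$, $\kappa\le K$ and $\Delta\le1$. We take $\kappa_0$ sufficiently large, and $o(1)$ denotes a term that vanishes as $\kappa\to\infty$, uniformly in the other parameters.

### D.1 The Instance

Let $J=\lfloor\frac14\log_2\kappa\rfloor$. For $j\in[J]$, set

$$
k_j=2^j\lceil K\kappa^{-3/4}\rceil,\qquad a_j=4\Delta/\sqrt{k_j}.
$$

Then $K^{1/4}\le k_j\le2K/\sqrt\kappa$, $k_j^{-1/2}\le B_1$ and $a_j\le1/8$. A *window of level $j$* is one of the $m$ cyclic intervals of length $k_j$ in $[m]$.

Label the arms independently. An arm receives label $j\in[J]$ with probability $q=K/(32Jm)$ for each $j$, and otherwise receives no label. Let $G_j$ be the set of arms with label $j$, and let $G=\bigcup_jG_j$. Under $D$, the arms are independent Bernoulli variables, with mean $\frac12+2a_j$ on $G_j$ and mean $\frac12$ outside $G$.

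Call the labeling *valid* if $|G|\le K/16$ and $G$ occupies at most half of every window. The first requirement fails with probability at most $e^{-K/96}$. Since $Jq\le1/32$, the second fails at level $j$ with probability at most $m2^{k_j}(Jq)^{k_j/2}\le K8^{-k_j/2}$. So the labeling is valid with probability $1-o(1)$.

Write $[y]_b=\min\{b,\max\{0,y\}\}$. For a window $I$ of level $j$, define

$$
h_I(x)=\Big[k_j^{-1/2}\sum_{i\in I}\big([x_i-\tfrac12]_{a_j}-\tfrac{a_j}2\big)\Big]_\Delta .
$$

For $j\in[J]$, define

$$
f_j(x)=\Big[\Delta-k_j^{-1/2}\max_{A\subseteq G_j,\ |A|\le k_j}\ \sum_{i\in A}\big(\tfrac12+2a_j-x_i\big)\Big]_\Delta .
$$

The actions are the windows and one further action $S^*$ of level $J+1$. For $I$ of level $j$, set

$$
r(I;\cdot)=\min\{h_I,f_1,\dots,f_{j-1}\},\qquad r(S^*;\cdot)=\min\{f_1,\dots,f_J\}.
$$

The oracle returns a maximizer of the lowest possible level, and breaks remaining ties in a fixed order.

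Let $\mathcal D$ consist of $D$ and the point masses at all $x\in(0,1)^m$. Triggering and rewards are as follows.

- On an outcome in $\{0,1\}^m$, action $I$ triggers $I$ and pays $0$. Action $S^*$ triggers $G$ and pays $\Delta$.
- On any other outcome $X$, action $I$ triggers $I\cup G$ and action $S^*$ triggers $G$. Each action $S$ pays $r(S;X)$.

These rules define the interaction for every labeling, valid or not.

**Lemma 7.** *A valid labeling gives a CMAB-T instance with batch size at most $K$ that satisfies Conditions 1 and 2 for all $\lambda\ge1$. Under $D$, every window has gap $\Delta$.*

*Proof.* Validity gives $h_I(\mu)=0$, and $f_j(\mu)=\Delta$ by definition. So $r$ is the expected reward under every member of $\mathcal D$, and the gaps are as stated. Under each member of $\mathcal D$ the triggered set is deterministic, so observations are unbiased. Also $|I\cup G|\le K$, and all the functions are continuous and nondecreasing.

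Each sum in $h_I$ or $f_j$ has at most $k_j$ terms, each of slope at most $k_j^{-1/2}\le B_1$. Replacing $x$ by $x+\zeta+\eta$ therefore changes such a function by at most $\|\zeta\|_2+B_1\|\eta\|_1$, where the norms are taken over the coordinates on which it depends. Taking minima preserves this property.

This proves Condition 2 for $S^*$ and at all point masses, because all relevant coordinates are then triggered with probability one. For a window under $D$, use

$$
r(I;x')-r(I;\mu)\le h_I(x')-h_I(\mu),
$$

whose right side depends only on the triggered set $I$. ∎

### D.2 The Cost of Opening a Level

Let $Z_j(x)=\{i:x_i<\frac12+a_j\}$. A query $x$ *opens level $j$* if

$$
|Z_j(x)|>m/4\quad\text{and}\quad|Z_j(x)\cap G_j|<k_j .
$$

**Lemma 8.** *If $x$ does not open level $j$, the oracle's answer has level at most $j$.*

*Proof.* Suppose that $|Z_j(x)|\le m/4$. By averaging, some window $I$ of level $j$ has at most a quarter of its arms in $Z_j(x)$. Then $h_I(x)=\Delta$, so $I$ is at least as good as every action of higher level. If instead $|Z_j(x)\cap G_j|\ge k_j$, then $f_j(x)=0$, so every action of higher level has value zero. ∎

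**Lemma 9.** *With probability $1-o(1)$ over the labeling and the run, the following holds for every $j$: no query opens level $j$ while the total number of arm observations is at most*

$$
s_j=2^{-16}\,mk_j\log\kappa/\Delta^2 .
$$

*Proof.* Fix $j$ and put $n_j=\log\kappa/(256a_j^2)$, so that $s_j=mn_j/16$. Consider the modified run in which the oracle maximizes only over levels at most $j$, stopped if the learner attempts more than $Q$ queries. By Lemma 8, it agrees with the true run up to the submission of the first query that opens level $j$. It therefore suffices to analyze the modified run.

In that run, oracle answers and reward evaluations depend on the labeling only through $G_1,\dots,G_{j-1}$. Condition on $(G_l)_{l\ne j}$, and let $V$ be the set of remaining arms. Let $\Lambda_i$ be the likelihood ratio of $\mathrm{Ber}(\frac12+2a_j)$ to $\mathrm{Ber}(\frac12)$ on the observations of arm $i$ so far.

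The likelihood of the history factorizes over arms. Given the history, the events $\{i\in G_j\}$ for $i\in V$ are therefore independent, with odds at least $\Lambda_iq/(1-q)$. In particular, an arm of $V$ with $\Lambda_i\ge\kappa^{-1/4}$ lies in $G_j$ with probability at least $q\kappa^{-1/4}$.

Call a query $x$ *uninformed* if $Z_j(x)$ contains at least $m/16$ such arms. This property is determined by the conditioned information. For an uninformed query, the conditional mean of $|Z_j(x)\cap G_j|$ is at least

$$
\frac{K\kappa^{-1/4}}{512J}\ge\frac{16K}{\sqrt\kappa}\ge\max\{2k_j,16\sqrt K\}.
$$

By the Chernoff bound, it opens level $j$ with probability at most $e^{-2\sqrt K}$. So the probability that any uninformed query opens level $j$ is at most $Qe^{-2\sqrt K}\le e^{-\sqrt K}$.

It remains to show that early queries are uninformed. Generate the observation sequence of each arm in advance. Call an unlabeled arm *exposed* if $\Lambda_i<\kappa^{-1/4}$ at some point within its first $n_j$ observations. For an unlabeled arm, $1/\Lambda_i$ is a product of independent factors with mean $(1-16a_j^2)^{-1}\in[1,e^{32a_j^2}]$. Doob's maximal inequality bounds the probability of exposure by

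$$
\kappa^{-1/4}e^{32a_j^2n_j}=\kappa^{-1/8}.
$$

By Markov's inequality, more than $m/16$ arms are exposed with probability at most $16\kappa^{-1/8}$.

Suppose that at most $m/16$ arms are exposed and that $|G|\le m/16$. After at most $s_j$ observations, at most $m/16$ arms have been observed more than $n_j$ times. Removing these three sets from a set of size greater than $m/4$ leaves at least $m/16$ arms of $V$ with $\Lambda_i\ge\kappa^{-1/4}$. So every query made by then with $|Z_j(x)|>m/4$ is uninformed.

The failure probability for level $j$ is thus at most $e^{-\sqrt K}+16\kappa^{-1/8}+e^{-K/96}$. The sum over the $J$ levels is $o(1)$. ∎

### D.3 Proof of Theorem 3

Work on the event of Lemma 9, and suppose that the oracle first returns $S^*$ after $t$ rounds. By Lemma 8, every level has been opened by then. Let $t_l$ be the number of these rounds that play a window of level $l$.

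Before level $j$ is first opened, only windows of level at most $j$ are available. Hence $\sum_{l\le j}t_lk_l\ge s_j$. Dividing by $k_j$ and summing over $j$ gives

$$
2t\ge\sum_lt_l\sum_{j\ge l}\frac{k_l}{k_j}\ge\sum_j\frac{s_j}{k_j}=\frac{2^{-16}\,mJ\log\kappa}{\Delta^2}. \tag{14}
$$

With probability at least $1/2$, the labeling is valid and the event of Lemma 9 holds. So for some fixed valid labeling, that event has conditional probability at least $1/2$. On it, each of the first $\min\{T,\lceil cm\log^2\kappa/\Delta^2\rceil\}$ rounds loses $\Delta$. Every arm lies in a window, so all $\Delta_i^{\min}$ equal $\Delta$. ∎

## E Lower Bound for All Learners (Proofs Related to Theorem 4)

Here $o(1)$ refers to $K\to\infty$. Let $\Delta=\frac12\sqrt{m\log K/T}\le\frac12$. Let $J$ be the largest integer such that $n=256^J$ satisfies $n+2\le K$. For $j\in[J]$, set $k_j=16^{J+j}$ and $a_j=8\Delta/\sqrt{k_j}$.

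**Keys.** Choose a code $\mathcal C_j\subseteq\{0,1\}^{k_j}$ with $\lceil e^{k_j/80}\rceil$ words, such that every ordered pair of distinct words shows the pattern $(1,0)$ in at least $k_j/8$ positions. A uniformly random code works with positive probability, because each pair fails with probability at most $e^{-k_j/32}$.

For each level $j$, partition $[n]$ into blocks of size $k_j$. A *stage* is a pair $(j,I)$ consisting of a level and one of its blocks. Order the stages with lower levels first. A *key* $\omega$ assigns a word of $\mathcal C_j$ to each stage of level $j$. It thereby defines bits $\omega_{j,i}$ and means

$$
\nu_i(\omega)=\tfrac12+\sum_ja_j\omega_{j,i}\in[\tfrac12,\tfrac34].
$$

If $\omega'$ and $\omega$ first differ at stage $(j,I)$, then $\sum_{l>j}a_l\le a_j/3$ gives

$$
\Big(\sum_{i\in I}\big(\nu_i(\omega')-\nu_i(\omega)\big)_+^2\Big)^{1/2}\ge\frac{2a_j}3\sqrt{\frac{k_j}8}\ge\Delta. \tag{15}
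$$

**The instance.** Reserve one *index arm*. From the other arms, form $g=\lfloor(m-1)/(n+1)\rfloor$ groups, each with $n$ *key arms* and one *prize arm*. The hidden parameter $\theta$ consists of a key $\omega^h$ for every group $h$, together with one special group $h^*$.

Under $D_\theta$, the index arm equals a constant in $(0,1)$ that identifies $\theta$. All other arms are independent Bernoulli variables. The key arms of group $h$ have means $\nu(\omega^h)$, the prize arm of $h^*$ has mean $3/4$, and the remaining arms have mean $1/4$. Let $\mathcal D$ consist of all $D_\theta$ and all point masses in $(0,1)^m$.

An action is a pair $(h,\omega)$. If $x^h$ and $y^h$ denote the key and prize coordinates of group $h$ in $x$, its reward function is

$$
r((h,\omega);x)=\min\Big\{\big(\Delta-\|(\nu(\omega)-x^h)_+\|_2\big)_+,\ \big(y^h-\tfrac14\big)_+\Big\}.
$$

An outcome of $D_\theta$ is recognizable by its binary coordinates and determines $\theta$. On such an outcome, the action triggers the block of the first stage at which $\omega$ differs from $\omega^h$. If $\omega=\omega^h$, it triggers the prize arm instead, and we say that it *opens* group $h$. It pays $\Delta$ if it opens $h^*$, and $0$ otherwise. On any other outcome $X$, it triggers the whole group and pays $r((h,\omega);X)$. The index arm is never triggered.

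By (15), $r$ is the expected reward under every member of $\mathcal D$. The batch size is at most $n+1\le K$, observations are unbiased, and $r$ is monotone and $1$-Lipschitz in the Euclidean norm on its group. This gives Condition 2 at the point masses.

Under $D_\theta$, the action that opens $h^*$ already has the maximal value $\Delta$. Every other action has value $0$. By (15) or by the prize term, its value at $x'$ is at most the Euclidean distance from $x'$ to $\mu$ on the triggered set. So Condition 2 holds under $D_\theta$ as well.

**Guessing a word is slow.** Draw $\theta$ uniformly. Fix a group and a stage $(j,I)$, and condition on all of $\theta$ except the word $w$ at that stage. Let $P_w$ be the law of a modified run in which this stage is always treated as wrong. This run agrees with the true one until an action first uses $w$ at this stage. Let $P_0$ be the same law with $w$ replaced by the zero vector in the means.

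Put $s_j=k_j/(1280a_j^2)$. Stop the run once an action is chosen whose feedback would take the number of observations of arms in $I$ above $s_j$. Let $E_w$ be the event that some action chosen so far uses $w$ at this stage. Then $\sum_wP_0(E_w)\le T$.

Each observation from $I$ contributes to $dP_w/dP_0$ a factor with conditional second moment at most $1+8a_j^2$. The second moment of $dP_w/dP_0$ is thus at most $e^{8a_j^2s_j}$. By Cauchy–Schwarz,

$$
\frac1{|\mathcal C_j|}\sum_wP_w(E_w)\le\sqrt{T/|\mathcal C_j|}\;e^{4a_j^2s_j}\le\sqrt T\,e^{-k_j/320}.
$$

There are at most $m\le T$ pairs of a group and a stage, and $k_j\ge c\sqrt K$. So with probability $1-o(1)$, no correct word is used until its block has received more than $s_j$ observations.

**Counting rounds.** Work on this event and fix a group that is eventually opened. Let $t_l$ count its rounds before the opening that trigger a block of level $l$. Until an action is correct on all levels up to $j$, only blocks of those levels are triggered. Hence $\sum_{l\le j}t_lk_l\ge(n/k_j)s_j$. Summing as in (14) shows that at least $t_0=cnJ/\Delta^2$ rounds are spent on the group before it is opened.

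Until $h^*$ is opened, the feedback has the same law as if there were no special group. In that run, the order of openings is independent of $h^*$. So with probability at least $3/4$, the group $h^*$ is not among the first $\lfloor g/4\rfloor$ groups opened.

With probability at least $1/2$, opening $h^*$ therefore takes at least $gt_0/4\ge cm\log K/\Delta^2$ rounds, and each earlier round loses $\Delta$. For some $\theta$,

$$
Reg(T)\ge c\Delta\min\{T,\ m\log K/\Delta^2\}\ge c'\sqrt{mT\log K},
$$

where $c'>0$ is universal. ∎
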